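# Sharp Limits of Low-Pass Feedback in Adaptive Passivity-Based Pose Tracking of Cable-Driven Parallel Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive pose tracking controller of Cheah, Hayes, and Caverly is stated to be input-output stable with any strictly positive real (SPR) feedback controller, including a low-pass filter. This paper determines how far that statement holds for a rigid payload that receives the commanded wrench exactly. For every strictly proper SPR controller, with diagonal gains and inertia and with Euler angles, the quaternion, or the direction cosine matrix, it fails. An arbitrarily small analytic reference and a disturbance of arbitrarily small energy and amplitude make the angular velocity unbounded, starting from zero tracking and parameter errors. Matching guarantees are proven away from kinematic singularities, assuming a skew-symmetric Coriolis matrix. Among reference classes defined by derivative bounds, small-signal stability holds exactly for the band-limited ones, and the worst-case gain to the pose error grows linearly with the bandwidth. Without disturbances, $k\ge2$ bounded derivatives of the desired pose place the filtered error in $\mathcal L_{2k/(k-1)}$, and this exponent is optimal. When feedthrough is added and the three attitude axes share the same gains, the worst-case attitude gain is found exactly.

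## I. Introduction

Cable-driven parallel robots (CDPRs) often carry payloads of uncertain inertia, which makes adaptive control attractive. Passivity-based designs in the style of Slotine and Li [2]–[5] combine the plant and the update law into a passive system whose output is a filtered tracking error $\mathbf s$. Any input-strictly passive (ISP) feedback then gives $\mathbf s\in\mathcal L_2$, even under finite-energy disturbances.

Cheah, Hayes, and Caverly [1] developed such a controller for CDPR pose tracking with several attitude parameterizations. One of their two main contributions is that the feedback may instead be SPR and strictly proper, so that a low-pass gain can be used. Their Corollary 1 asserts $\mathbf s\in\mathcal L_2$ in this case too, and their convergence theorem is deduced from it.

A strictly proper system is not ISP (see [6] for the relations among these notions), but this alone does not decide the matter. Converse passivity theorems [7] choose the destabilizing system from a whole class of passive systems, whereas here the plant and update law are fixed. The classical examples of drift and bursting [8]–[11] rely on persistent perturbations or unmodeled dynamics. Here the model is exact and the disturbance has finite energy, a situation that ISP feedback always tolerates.

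This paper gives counterexamples together with matching guarantees. The counterexamples assume diagonal gains and inertia. The guarantees assume a skew-symmetric Coriolis matrix and concern motion away from singularities. The contributions are:

1. An instability example for every strictly proper SPR controller, inside every class of references defined by derivative bounds that is not band-limited (Theorem 4 and Corollary 1).
2. The worst-case small-signal gains for references of bandwidth $\Omega\ge1$, which have order $\Omega$ to the pose error and $\Omega^2$ to $\mathbf s$ (Theorems 1 and 5).
3. The optimal integrability exponent of $\mathbf s$ without disturbances (Theorems 2 and 3). This disproves the SPR case of [1, Corollary 1], while recovering the convergence conclusion of [1, Theorem 2].
4. The exact worst-case attitude gain when feedthrough is present and the attitude axes share the same gains (Theorem 6).

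The constructions use averaging, a standard tool in adaptive control [12]. The idea of attaining a quadratic bound by joining widely separated signals comes from robust control [13]. What is added here is that the reference alone can make the update law store energy at one frequency and release it at another. The guarantees for band-limited references rest on a weighted form of Bernstein's inequality.

Section II sets out the model. Section III contains the results and their proofs, Section IV evaluates them for the CDPR of [1], and Section V concludes.

## II. Preliminaries

### A. Notation and Standard Results

Write $\|f\|_*=\|f\|_2+\|f\|_\infty$, and write $a\lesssim b$ for $a\le Cb$ with a constant $C$. A bounded function on $\mathbb R$ has *bandwidth* $\Omega$ if its Fourier transform is supported in $[-\Omega,\Omega]$. The following results are used.

- **Bernstein's inequality.** If $f$ has bandwidth $\Omega$, then $\|f^{(n)}\|_\infty\le\Omega^n\|f\|_\infty$.
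- **Bang's theorem [14].** If $f\neq0$ and all its derivatives are bounded on $\mathbb R$, then $\|f^{(n)}\|_\infty^{1/n}$ converges to the least bandwidth of $f$, which may be infinite.
- **The Gagliardo–Nirenberg inequalities [15].** On $\mathbb R$, one has $\|f\|_\infty+\|\dot f\|_\infty\lesssim\|f\|_2+\|\ddot f\|_\infty$ and, for $k\ge2$,
$$\|\dot f\|_{2k/(k-1)}\lesssim\|f\|_2^{1-1/k}\|f^{(k)}\|_\infty^{1/k}.\tag{1}$$
- **Fenchel's theorem [16].** Each point in the convex hull of a connected planar set is a convex combination of two points of the set.

### B. CDPR Error Dynamics

As in [1], the payload dominates the dynamics and the cables deliver the commanded wrench. With a disturbance wrench $\mathbf d$ added, the closed loop is
$$\begin{aligned}
\mathbf M\dot{\boldsymbol\sigma}+\mathbf D\boldsymbol\sigma&=\mathbf W\tilde{\mathbf a}-\mathbf P^{-\mathsf T}\mathbf y+\mathbf d,&
\dot{\tilde{\mathbf a}}&=-\boldsymbol\Upsilon\mathbf W^{\mathsf T}\boldsymbol\sigma,\\
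\dot{\mathbf p}+\boldsymbol\Lambda\mathbf p&=\mathbf s=\mathbf P^{-1}\boldsymbol\sigma,&
\dot{\mathbf x}&=\mathbf A\mathbf x+\mathbf B\mathbf s,\quad \mathbf y=\mathbf C\mathbf x+\delta\mathbf s.
\end{aligned}\tag{2}$$
Here $\mathbf p$ is the pose error, $\tilde{\mathbf a}$ is the error in the seven inertial parameters, and $\boldsymbol\Lambda,\boldsymbol\Upsilon$ are positive definite gains. The payload velocity is $\boldsymbol\nu$, and $\boldsymbol\sigma=\boldsymbol\nu-\boldsymbol\nu_r$ with $\boldsymbol\nu_r=\boldsymbol\nu_d-\mathbf P\boldsymbol\Lambda\mathbf p$. The mass matrix is $\mathbf M=\operatorname{diag}\{m_p\mathbf 1,\mathbf I_p\}$, and $\mathbf W$ is the regressor of $\mathbf M\dot{\boldsymbol\nu}_r+\mathbf D\boldsymbol\nu_r$ plus gravity.

The quantities $\mathbf p$, $\mathbf P$, and $\boldsymbol\nu_d$ are those of [1, Lemmas 1–3]. The translational blocks of $\mathbf p$ and $\mathbf P$ are $\mathbf r-\mathbf r_d$ and $\mathbf 1$. The attitude blocks are listed below, where $\boldsymbol\omega_d$ is the desired angular velocity resolved in the desired frame.

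| Parameterization | Block of $\mathbf p$ | Block $\mathbf P_a$ of $\mathbf P$ | Block of $\boldsymbol\nu_d$ | Domain |
|---|---|---|---|---|
| Unconstrained, $\boldsymbol\omega=\mathbf S(\mathbf q)\dot{\mathbf q}$ | $\mathbf q-\mathbf q_d$ | $\mathbf S(\mathbf q)$ | $\mathbf S(\mathbf q)\dot{\mathbf q}_d$ | $\mathbf S(\mathbf q),\mathbf S(\mathbf q_d)$ invertible |
| Error quaternion $(\tilde{\boldsymbol\epsilon},\tilde\eta)$ | $\tilde{\boldsymbol\epsilon}$ | $2(\tilde\eta\mathbf 1+\tilde{\boldsymbol\epsilon}^\times)^{-1}$ | $\boldsymbol\omega_d+\mathbf P_a\boldsymbol\omega_d^\times\tilde{\boldsymbol\epsilon}$ | $\tilde\eta>0$ |
| Error direction cosine matrix (DCM) $\mathbf C_{pd}$ | $\frac12(\mathbf C_{pd}-\mathbf C_{pd}^{\mathsf T})^{\vee}$ | $-2(\operatorname{tr}(\mathbf C_{pd})\mathbf 1-\mathbf C_{pd})^{-1}$ | $\mathbf C_{pd}\boldsymbol\omega_d$ | error angle below $\pi/2$ |

A solution is *regular* if its attitude variables stay in a compact subset of the domain.

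The feedback controller is SPR. That is, $\mathbf B$ has full column rank and there are $\mathbf P_c,\mathbf Q_c>0$ with $\mathbf P_c\mathbf A+\mathbf A^{\mathsf T}\mathbf P_c=-\mathbf Q_c$ and $\mathbf P_c\mathbf B=\mathbf C^{\mathsf T}$. **Unless stated otherwise, $\delta=0$**, as in the analysis of [1].

That analysis assumes that $\dot{\mathbf M}-2\mathbf D$ is skew-symmetric. Accordingly, $\mathbf D=\operatorname{diag}\{\mathbf 0,-(\mathbf I_p\boldsymbol\omega)^\times\}$ is used here. The factorization $\boldsymbol\omega^\times\mathbf I_p$ printed in [1, Eq. (6)] is not skew-symmetric in general, but every counterexample below holds for both choices. The storage function and its derivative are
$$V=\tfrac12\boldsymbol\sigma^{\mathsf T}\mathbf M\boldsymbol\sigma+\tfrac12\tilde{\mathbf a}^{\mathsf T}\boldsymbol\Upsilon^{-1}\tilde{\mathbf a}+\tfrac12\mathbf x^{\mathsf T}\mathbf P_c\mathbf x,\qquad
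\dot V=-\tfrac12\mathbf x^{\mathsf T}\mathbf Q_c\mathbf x-\delta|\mathbf s|^2+\boldsymbol\sigma^{\mathsf T}\mathbf d.\tag{3}$$

The reference velocity $\mathbf v_d=(\dot{\mathbf r}_d,\boldsymbol\omega_d)$ is defined on $\mathbb R$, and the loop runs for $t\ge0$. For unconstrained parameters, $\mathbf q_d$ is always confined to a fixed compact neighborhood of $\mathbf 0$ on which $\mathbf S$ is invertible. For a positive sequence $L=(L_n)_{n\ge0}$, let $\mathcal R(L)$ be the class of references with
$$\|\mathbf v_d^{(n)}\|_\infty\le L_n\quad\text{for all }n\ge0.$$

Let $\mathbf W_d(t)$ be the regressor along the reference. It is affine in $\dot{\mathbf v}_d$ and quadratic in $\mathbf v_d$. The right-hand sides of (2) and of the attitude kinematics are smooth functions of the state, $\mathbf v_d$, and $\dot{\mathbf v}_d$. Also, $\mathbf W=\mathbf W_d$ when $\mathbf p=\boldsymbol\sigma=\mathbf 0$. Consequently, for states in a compact subset of the domain and bounded $\mathbf v_d,\dot{\mathbf v}_d$,
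$$\mathbf P,\ \mathbf P^{-1},\ \dot{\mathbf P},\ \mathbf D,\ \mathbf W\ \text{are bounded},\qquad|\mathbf W-\mathbf W_d|\lesssim|\mathbf p|+|\boldsymbol\sigma|.\tag{4}$$

### C. Rotation About a Principal Axis

The lower bounds use the following assumption, which matches the gain structure in the example of [1].

**Assumption 1.** The matrices $\mathbf I_p,\boldsymbol\Lambda,\boldsymbol\Upsilon$ and the controller transfer matrix are diagonal. The attitude is described by 3-2-1 Euler angles, the quaternion, or the DCM.

Under this assumption, multiply the attitude block of $\mathbf p$ by $2$ for the quaternion and by $-1$ for the DCM. This only rescales the attitude entries of the controller by a positive constant, and all gains refer to the rescaled variables. Let $J,\lambda,\gamma$ be the yaw inertia, the yaw entry of $\boldsymbol\Lambda$, and the adaptation gain of the yaw inertia. Let $g(z)$ be the yaw entry of the transfer matrix, and set
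$$\rho(\omega)=\operatorname{Re}g(j\omega),\qquad H(\omega)=\frac1{\lambda^2+\omega^2}.$$
The SPR equations give $\operatorname{Re}g(z)>0$ for $\operatorname{Re}z\ge0$. If $\delta=0$, then $\rho(\omega)=O(\omega^{-2})$.

Take a fixed desired position, a desired yaw angle $\psi(t)$, and a disturbance torque $d$ about the yaw axis. Let $e$ be the yaw error and $\theta$ the error in the estimate of $J$. If all other errors start at zero, they remain zero. Indeed, the gyroscopic terms vanish, and only the yaw inertia entry of $\mathbf W^{\mathsf T}\boldsymbol\sigma$ is nonzero. System (2) reduces exactly to
$$\begin{gathered}
J\dot\sigma=\theta w-h'(e)y+d,\qquad\dot\theta=-\gamma w\sigma,\qquad y=g(\partial_t)s,\\
\sigma=\dot e+\lambda\kappa(e),\qquad w=\ddot\psi-\lambda\kappa'(e)\dot e,\qquad s=(\partial_t+\lambda)h(e)=h'(e)\sigma.
\end{gathered}\tag{5}$$
Here $h(e)$ is the yaw component of $\mathbf p$, and $\kappa=h/h'$. The three parameterizations give, respectively,
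$$(h,\kappa)=(e,\ e),\qquad\left(2\sin\tfrac e2,\ 2\tan\tfrac e2\right),\qquad(\sin e,\ \tan e).$$
In each case $0<h'\le1\le\kappa'$, both $h$ and $\kappa$ equal $e+O(e^3)$, and $\kappa$ is an odd bijection from the domain onto $\mathbb R$.

## III. Stability Analysis and Lower Bounds

The guarantees are proven first, for the full six degree-of-freedom system. The examples that follow show that they cannot be improved.

### A. Guarantees with Strictly Proper Feedback

**Lemma 1.** On any interval $[0,T]$, one has $\|\mathbf p\|_*\lesssim|\mathbf p(0)|+\|\mathbf x\|_*$, uniformly in $T$.

*Proof.* Let $\mathbf B^+$ be a left inverse of $\mathbf B$, and put $\mathbf z=\mathbf p-\mathbf B^+\mathbf x$. Then $\dot{\mathbf z}=-\boldsymbol\Lambda\mathbf z-(\boldsymbol\Lambda\mathbf B^++\mathbf B^+\mathbf A)\mathbf x$, which is an exponentially stable system driven by $\mathbf x$. ∎

**Lemma 2.** Let $\mathbf F$ be a bounded matrix function of bandwidth $2\Omega$, and let $\mathbf a$ be absolutely continuous on $[0,T]$. With $\|\mathbf F\|_\infty$ taken on $\mathbb R$ and the other norms on $[0,T]$,
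$$\|\dot{\mathbf F}\mathbf a\|_2\lesssim\Omega\|\mathbf F\mathbf a\|_2+\|\mathbf F\|_\infty\big(\|\dot{\mathbf a}\|_2+\sqrt\Omega\,\|\mathbf a\|_\infty\big),$$
with an absolute constant.

*Proof.* Extend $\mathbf a$ by $\mathbf a(0)\exp(\Omega t)$ for $t<0$ and by $\mathbf a(T)\exp(-\Omega(t-T))$ for $t>T$. Fix a Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-3,3]$, and put $K(t)=\Omega^2\chi'(\Omega t)$. Then $\dot{\mathbf F}=K*\mathbf F$, so
$$\dot{\mathbf F}(t)\mathbf a(t)=\big(K*(\mathbf F\mathbf a)\big)(t)+\int K(\tau)\mathbf F(t-\tau)\big(\mathbf a(t)-\mathbf a(t-\tau)\big)\,\mathrm d\tau.$$
In $\mathcal L_2(\mathbb R)$, the two terms have norms at most $\|K\|_1\|\mathbf F\mathbf a\|_2$ and $\|\tau K\|_1\|\mathbf F\|_\infty\|\dot{\mathbf a}\|_2$. Here $\|K\|_1\lesssim\Omega$ and $\|\tau K\|_1\lesssim1$. The exponential tails contribute the term with $\sqrt\Omega$. ∎

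**Theorem 1.** Fix the plant, the gains, and $b>0$. There are $c_0,c_1>0$ with the following property. Let $\mathbf v_d$ have bandwidth $\Omega\ge1$ and satisfy $|\mathbf v_d|,|\dot{\mathbf v}_d|\le b$. Put $X_0=|\mathbf p(0)|+\sqrt{V(0)}$. If $X_0+\Omega\|\mathbf d\|_2\le c_0$, then the solution is global and regular, $\mathbf p$ and $\mathbf s$ tend to zero, and
$$\|\mathbf p\|_2+\sup_t\sqrt V\le c_1(X_0+\Omega\|\mathbf d\|_2),\qquad\|\mathbf s\|_2\le c_1\Omega(X_0+\Omega\|\mathbf d\|_2).$$
For the same references and $\mathbf d=\mathbf 0$, every regular solution has $\mathbf s\in\mathcal L_2$, whatever its initial condition.

*Proof.* Work on an interval $[0,T]$ on which the state lies in a fixed compact set, so that (4) applies. The constants below do not depend on $T$ or $\Omega$. Put $\mathbf u=\mathbf W_d\tilde{\mathbf a}$ and
$$X=|\mathbf p(0)|+\sup\sqrt V+\|\mathbf x\|_2,\qquad S=\|\boldsymbol\sigma\|_2,\qquad U=\|\mathbf u\|_2,\qquad\Delta=\|\mathbf d\|_2.$$
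By (3) and Lemma 1,
$$X^2\lesssim X_0^2+S\Delta,\qquad\|\mathbf p\|_*\lesssim X.\tag{6}$$
By (2) and (4), $\mathbf M\dot{\boldsymbol\sigma}=\mathbf u+\boldsymbol\xi$ with $\|\boldsymbol\xi\|_2\lesssim S+X+\Delta$. Also $\|\dot{\tilde{\mathbf a}}\|_2\lesssim S$.

Since $\mathbf W_d$ has bandwidth $2\Omega$, Lemma 2 gives $\|\dot{\mathbf u}\|_2\lesssim\Omega U+S+\sqrt\Omega X$. Integration by parts in $U^2=\int\mathbf u^{\mathsf T}(\mathbf M\dot{\boldsymbol\sigma}-\boldsymbol\xi)\,\mathrm dt$ yields
$$U^2\lesssim X^2+S(\Omega U+S+\sqrt\Omega X)+U(S+X+\Delta).$$
Hence $U\lesssim\Omega S+X+\Delta$.

Next, $\boldsymbol\sigma=\mathbf P\mathbf B^+(\dot{\mathbf x}-\mathbf A\mathbf x)$. Integration by parts in $S^2=\int\boldsymbol\sigma^{\mathsf T}\mathbf P\mathbf B^+(\dot{\mathbf x}-\mathbf A\mathbf x)\,\mathrm dt$ yields
$$S^2\lesssim X^2+X(\|\dot{\boldsymbol\sigma}\|_2+S)\lesssim X^2+\Omega XS+X\Delta.$$
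Thus $S\lesssim\Omega X+\Delta$, and (6) gives $X\lesssim X_0+\Omega\Delta$.

For $\mathbf d=\mathbf 0$, a regular solution stays in a compact set by (3) and Lemma 1, which proves the last assertion. For the first assertion, use the compact set $\{|\mathbf p|\le r_0,\ V\le1\}$, where $r_0$ is small enough that this set avoids the singularities. If $c_0$ is small, the estimates prevent the solution from reaching its boundary, so they hold for every $T$. Finally, $\mathbf p,\boldsymbol\sigma$ and their derivatives are in $\mathcal L_2$, so $\mathbf p,\boldsymbol\sigma\to\mathbf 0$. ∎

**Theorem 2.** Let $\mathbf d=\mathbf 0$ and $k\ge2$. Suppose that $\mathbf v_d,\dots,\mathbf v_d^{(k-1)}$ are continuous and bounded. Then every regular solution satisfies $\mathbf p\in\mathcal L_2$, $\mathbf p\to\mathbf 0$, $\dot{\mathbf p}\to\mathbf 0$, and
$$\mathbf s\in\mathcal L_q\quad\text{for all }q\ge\frac{2k}{k-1}.$$

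*Proof.* By (3) and Lemma 1, the state stays in a compact set and $\mathbf p\in\mathcal L_2$. The derivative $\dot{\mathbf p}$ is a smooth function of the state. For $2\le i\le k$, it follows that $\mathbf p^{(i)}$ is a smooth function of the state and $\mathbf v_d,\dots,\mathbf v_d^{(i-1)}$, and is therefore bounded. Barbalat's lemma, applied twice, gives the two limits. Extend $\mathbf p$ to $t<0$ by its Taylor polynomial times a cutoff, and apply (1). This gives the result for $q=2k/(k-1)$, and boundedness gives it for larger $q$. ∎

Since $\boldsymbol\nu-\boldsymbol\nu_d=\mathbf P\dot{\mathbf p}$, Theorem 2 establishes the convergence asserted in [1, Theorem 2] without using $\mathbf s\in\mathcal L_2$.

### B. Optimality of the Exponent Without Disturbances

The next lemma shows that a reference that is small in $\mathcal L_2$ cannot remove a parameter error. The tracking error then inherits any slow decay of the reference velocity.

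**Lemma 3.** Under Assumption 1, let $\alpha>0$ be sufficiently small, and let $\psi$ be smooth on $\mathbb R$ with $\|\psi\|_2+\|\ddot\psi\|_\infty\le\alpha$. Consider (5) with $d=0$, $e(0)=\dot e(0)=0$, $\mathbf x(0)=\mathbf 0$, and $\theta(0)=\alpha$. The solution is global and regular, and $\theta\ge\alpha/2$. If $s\in\mathcal L_q$ for some $2\le q<\infty$, then $\dot\psi\in\mathcal L_q(0,\infty)$.

*Proof.* By (3) and Lemma 1, the norms $\|\sigma\|_\infty$, $\|\theta\|_\infty$, $\|\mathbf x\|_*$, and $\|e\|_*$ are $O(\alpha)$. The solution is therefore global and regular. By (5), $\dot e$, $w$, and $\ddot e$ are uniformly $O(\alpha)$.

Put $v=\dot\psi-\lambda\kappa(e)$, so that $w=\dot v$. The Gagliardo–Nirenberg inequalities, applied to $\psi$ and to $e$ extended by zero, give
$$\|\psi\|_*+\|v\|_\infty+\|v\|_4+\|\sigma\|_4=O(\alpha).$$
The update law gives
$$\theta w=\partial_t(\theta v)+\gamma w\sigma v,\qquad\theta v=\partial_t(\theta\psi)+\gamma w\sigma\psi-\lambda\theta\kappa(e).$$
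Thus the first equation of (5) can be written as
$$(\partial_t+\lambda)\big(J\partial_t+g(\partial_t)\big)e=\ddot f_2+\dot f_1+f_0,\tag{7}$$
where
$$\begin{aligned}
f_2&=\theta\psi,\\
f_1&=\gamma w\sigma\psi-\lambda\theta\kappa(e)-J\lambda(\kappa(e)-e),\\
f_0&=\gamma w\sigma v+(1-h'(e))y+g(\partial_t)(\partial_t+\lambda)(e-h(e)).
\end{aligned}$$
The filter $g(z)(z+\lambda)$ is stable and proper. Hence each $\|f_i\|_*$ is $O(\alpha^2)$, as is $\dot f_2(0)$.

Since $\operatorname{Re}(Jz+g(z))>0$ for $\operatorname{Re}z\ge0$, the inverse of the operator in (7) is stable and has relative degree two. Convolving with its impulse response and integrating by parts gives $\|e\|_*=O(\alpha^2)$. The state $\mathbf x$ is the output of a stable proper filter driven by $h(e)$, so $\|\mathbf x\|_*=O(\alpha^2)$.

It follows that $J\ddot e+J\lambda\kappa'(e)\dot e=\theta w-h'(e)y=O(\alpha^2)$. Because $\kappa'\ge1$, both $\dot e$ and $\sigma$ are $O(\alpha^2)$. Integrating (3) now gives $\theta^2=\alpha^2-O(\alpha^4)$, and so $\theta\ge\alpha/2$.

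Suppose that $s\in\mathcal L_q$, so that $\sigma\in\mathcal L_q$. Dividing the first equation of (5) by $\theta$ gives $\ddot\psi=\dot F_1+F_0$, where
$$F_1=\frac{J\sigma}\theta+\lambda\kappa(e)\in\mathcal L_q,\qquad F_0=\frac{J\sigma\dot\theta}{\theta^2}+\frac{h'(e)y}\theta\in\mathcal L_q.$$
The function $\xi=\dot\psi-F_1-\psi$ satisfies $\dot\xi+\xi=F_0-F_1-\psi\in\mathcal L_q$. Therefore $\xi$ and $\dot\psi$ are in $\mathcal L_q$. ∎

The following consequence of Bernstein's inequality is used twice.

> **(B)** If $L_n^{1/n}\to\infty$, then $\inf_nL_n/\Omega^{n+1}>0$ for every $\Omega>0$. Given $\Omega$ and $c>0$, every $\psi$ of bandwidth $\Omega$ with $\|\psi\|_\infty$ small enough therefore satisfies $\|\psi^{(n+1)}\|_\infty\le cL_n$ for all $n$.

**Theorem 3.** Let Assumption 1 hold and $\mathbf d=\mathbf 0$. Each of the following occurs for a regular solution with zero initial tracking error and arbitrarily small initial parameter error.

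(a) For any $k\ge2$, the reference satisfies the hypothesis of Theorem 2, but $\mathbf s\notin\mathcal L_q$ for every $1\le q<2k/(k-1)$.

(b) For any $L$ with $L_n^{1/n}\to\infty$, the reference lies in $\mathcal R(L)$, but $\mathbf s\notin\mathcal L_2$.

*Proof.* For (a), put $\tau=\sqrt{4+t^2}$ and
$$\psi(t)=c\,\frac{\sin\big(\tau^{1+1/(2k)}\big)}{\sqrt\tau\,\log\tau}.$$
This function is in $\mathcal L_2$, and its derivatives up to order $k$ are bounded. Its first derivative oscillates with amplitude of order $t^{-(k-1)/(2k)}/\log t$, so it is not in $\mathcal L_q$ for $q<2k/(k-1)$. For small $c$, Lemma 3 gives the claim for $q\ge2$. Smaller $q$ follow because $s$ is bounded.

For (b), take a nonzero, real, even Schwartz function $\chi$ of bandwidth $1$, and put
$$\psi=c\sum_{i\ge1}\psi_i,\qquad\psi_i(t)=2^{-i}\varepsilon_i\chi(\varepsilon_i^2t)\cos(4^it).$$
By (B), choose $0<\varepsilon_i\le1$ so that $\|\psi_i^{(n+1)}\|_\infty\le2^{-i}L_n$ for all $n$. The $\psi_i$ have disjoint spectra, and
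$$\|\psi_i\|_2^2=\tfrac12\,4^{-i}\|\chi\|_2^2,\qquad\|\dot\psi_i\|_2\ge(4^i-1)\|\psi_i\|_2.$$
Thus $\psi\in\mathcal L_2$ and, by evenness, $\dot\psi\notin\mathcal L_2(0,\infty)$. Lemma 3 applies for small $c$. ∎

### C. Storing and Releasing Energy Through the Update Law

When disturbances are allowed, $e$ and $\psi$ can be prescribed and (5) solved for $d$.

A *maneuver from $\theta_-$* is a pair $(e,\psi)$ of real functions on $\mathbb R$ with the following properties. The error $e$ is compactly supported, $C^1$, piecewise $C^2$, and takes values in the domain. The reference $\psi$ is a Schwartz function. The signals $\sigma,w,s,y$ are defined by (5), with the filter initially at rest, and
$$\theta(t)=\theta_--\gamma\int_{-\infty}^tw\sigma,\qquad d=J\dot\sigma+h'(e)y-\theta w.\tag{8}$$
The maneuver *ends at* $\theta_+=\theta(\infty)$. Its disturbance satisfies $\|d\|_*<\infty$ and $d\to0$.

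After a delay, $e$ is supported in $t>0$. The maneuver then gives a solution of (2) whose only nonzero initial error is $\theta(0)=\theta_-$. Restricting to $t\ge0$ can only decrease the norms of $d$.

**Lemma 4.** Let $\delta\ge0$ and $\omega>0$. In each case below, there is a family of maneuvers from $\theta_-$ to $\theta_+$ along which $\psi$ has bandwidth $2\omega$ and
$$\|\psi\|_\infty+\|e\|_\infty+\|d\|_\infty\to0,\qquad\|\theta\|_\infty\to\max|\theta_\pm|.$$

(a) Suppose that $\theta_-\theta_+>0$ and $\theta_+^2-\theta_-^2=2\gamma(\mu-\rho(\omega))E$, with $\mu\in\mathbb R$ and $E>0$. Then in addition
$$\|s\|_2^2\to E,\qquad\|h(e)\|_2^2\to H(\omega)E,\qquad\|d\|_2^2\to\mu^2E.$$

(b) Suppose that $\theta_-\ne\theta_+$ and $|\theta_\pm|\le\eta\le1$. Then in addition $\lim\|d\|_2^2\le C_\omega\eta$, where $C_\omega$ does not depend on $\eta$ or $\theta_\pm$.

*Proof.* For $F\in C_c^\infty(\mathbb R;\mathbb C)$ and $\varepsilon\to0$, write
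$$[F](t)=\varepsilon\operatorname{Re}\big(F(\varepsilon^2t)\exp(j\omega t)\big).$$
Let $\simeq$ denote equality up to $O(\varepsilon^2)$ in $\|\cdot\|_*$. Then $\|[F]\|_\infty=O(\varepsilon)$, $\|[F]\|_2=O(1)$, and $\partial_t[F]=[j\omega F]+\varepsilon^2[F']$.

For a real kernel $\ell$ with $(1+|t|)\ell\in\mathcal L_1$, one has $\ell*[F]\simeq[\hat\ell(\omega)F]$, where $\hat\ell$ is the frequency response. This follows from $\|F(\cdot-\tau)-F\|_q\le|\tau|\|F'\|_q$ for $q=2,\infty$. Also, integrating the term of frequency $2\omega$ by parts gives, uniformly in $t$,
$$\int_{-\infty}^t[F][G]=\tfrac12\int_{-\infty}^{\varepsilon^2t}\operatorname{Re}(F\bar G)+O(\varepsilon^2).\tag{9}$$

Fix a real Schwartz function $\chi$ of bandwidth $2\omega$ with $\hat\chi(\omega)=1$. For envelopes $\Sigma\neq0$ and $\Phi$ in $C_c^\infty$, set
$$e=\left[\frac\Sigma{\lambda+j\omega}\right],\qquad\psi=-\frac1{\omega^2}\,\chi*\left[\Phi+\frac{j\omega\lambda\Sigma}{\lambda+j\omega}\right].$$
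The nonlinear corrections due to $h$ and $\kappa$ are cubic, and hence are $O(\varepsilon^2)$ in $\|\cdot\|_*$. Therefore
$$h(e)\simeq e,\quad s\simeq\sigma\simeq[\Sigma],\quad\dot\sigma\simeq[j\omega\Sigma],\quad w\simeq[\Phi],\quad h'(e)y\simeq[g(j\omega)\Sigma].$$
Put $Z=Jj\omega+g(j\omega)$ and
$$\Theta(\tau)=\theta_--\frac\gamma2\int_{-\infty}^\tau\operatorname{Re}(\Phi\bar\Sigma).$$
By (8) and (9), $\theta(t)=\Theta(\varepsilon^2t)+O(\varepsilon^2)$ uniformly, and $d\simeq[Z\Sigma-\Theta\Phi]$.

Adding $c\,\chi*[\Sigma]$ to $\psi$ changes $\theta(\infty)$ by $c\big(\gamma\omega^2\|\Sigma\|_2^2/2+O(\varepsilon^2)\big)$. A choice $c=O(\varepsilon^2)$ thus makes $\theta(\infty)=\Theta(\infty)$ exactly, and preserves the estimates.

For (a), take $\|\Sigma\|_2^2=2E$ and
$$\Theta(\tau)=\operatorname{sgn}(\theta_-)\Big(\theta_-^2+\gamma(\mu-\rho(\omega))\int_{-\infty}^\tau|\Sigma|^2\Big)^{1/2},\qquad\Phi=\frac{(Z-\mu)\Sigma}\Theta.$$
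Since $\operatorname{Re}Z=\rho(\omega)$, this agrees with the definition of $\Theta$. The function $\Theta$ moves monotonically from $\theta_-$ to $\theta_+$, and $Z\Sigma-\Theta\Phi=\mu\Sigma$. The three limits follow from (9).

For (b), take $\|\Sigma\|_2^2=|\theta_+-\theta_-|$ and $\Phi=-(2/\gamma)\operatorname{sgn}(\theta_+-\theta_-)\Sigma$. Then $\Theta$ again moves monotonically from $\theta_-$ to $\theta_+$, and $\lim\|d\|_2^2\le(|Z|+2/\gamma)^2\eta$. ∎

With $\mu=2\rho(\omega)$, each unit of the stored energy $\theta^2/(2\gamma)$ costs $4\rho(\omega)$ units of $\|d\|_2^2$. For strictly proper feedback, this cost vanishes at high frequency.

**Lemma 5.** Let $\delta\ge0$. For $i=1,\dots,m$, let $(e_i,\psi_i)$ be a fixed maneuver from $\theta_{i-1}$ to $\theta_i$, delayed by $(i-1)T$. Denote its parameter error by $\vartheta_i$ and its disturbance by $d_i$. For large $T$, the sum of these pairs is a maneuver from $\theta_0$, and as $T\to\infty$,
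$$\Big\|\theta-\theta_0-\sum_i(\vartheta_i-\theta_{i-1})\Big\|_\infty\to0,\qquad\Big\|d-\sum_id_i\Big\|_*\to0.$$
The squared $\mathcal L_2$ norms of $s$, $h(e)$, and $d$ are additive in the limit.

*Proof.* For large $T$, the $e_i$ have disjoint supports, so $\sigma,w,s,y$, and $h(e)$ are the sums of the individual signals. For $i\ne l$, the cross terms $\|w_i\sigma_l\|_1$ tend to zero, which gives the first limit. Next,
$$d-\sum_id_i=\sum_i\Big(\big(h'(e)-h'(e_i)\big)y_i-(\theta-\vartheta_i)w_i\Big).$$
On the window $|t-(i-1)T|\le T/2$, the coefficients of $y_i$ and $w_i$ tend to zero uniformly. Outside it they are bounded, while $y_i$ and $w_i$ tend to zero in $\|\cdot\|_*$. This gives the second limit. Additivity follows because widely separated translates of fixed $\mathcal L_2$ functions become orthogonal. ∎

The stored energy is released by the closed loop itself, with a constant reference. Define
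$$e_*=\kappa^{-1}\!\left(\frac\pi\lambda\sqrt{\frac J\gamma}\right).\tag{10}$$

**Lemma 6.** There is a constant $C$ such that, for every sufficiently large $N$, there are maneuvers from $-N$ with $\psi=0$, with $\|d\|_*$ arbitrarily small, and with
$$\|\dot e\|_\infty\ge\frac N{\sqrt{\gamma J}}-C,\qquad\big|\,\|e\|_\infty-e_*\big|\le\frac CN.$$

*Proof.* *Initial push.* Fix a smooth nondecreasing function $\chi$ on $(-\infty,0]$ that vanishes for $t\le-1$ and has $\chi(0)=1$ and $\dot\chi(0)=2$. Put $e=\eta\chi$ for $t\le0$. For fixed $N$, the required disturbance is $O(\eta)$ on $[-1,0]$ and zero before. For $t>0$, follow (5) with $d=0$.

By (3), $\sigma,\theta,\mathbf x$ are bounded. The equation $\dot e=\sigma-\lambda\kappa(e)$ then keeps $e$ in a compact subset of the domain, so the solution is global.

Set
$$\beta=\sqrt{\gamma/J},\qquad\varphi=\beta\lambda\kappa(e),\qquad\zeta=-\theta+j\sqrt{\gamma J}\,\sigma.$$
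For $t>0$, equations (5) give
$$\partial_t\big(\zeta\exp(-j\varphi)\big)=-j\beta h'(e)y\exp(-j\varphi),\qquad J\ddot e=-(J+\theta)\lambda\kappa'(e)\dot e-h'(e)y.\tag{11}$$
Take $\eta>0$ so small that $\varphi(0)<\pi/2$, $|\zeta(0)\exp(-j\varphi(0))-N|\le1$, and $|2\gamma V(0)-N^2|\le1$. The constants below do not depend on $N$ or $\eta$.

*Burst.* Let $t_1>0$ be the first time at which $\dot e=e$ or $\varphi=3\pi/2$. This time is finite, because $e\ge\eta\exp(t)$ until then.

On $[0,t_1]$, $e\le C$. Also, $e$ is nondecreasing on $(-\infty,t_1]$, and $\mathbf x$ is the output of a stable proper filter driven by $h(e)$. Hence $|\mathbf x|+|y|\le Ce\le C\dot e$ on $[0,t_1]$. Integration and (11) give
$$\int_0^{t_1}\big(|y|+|\mathbf x|^2\big)\,\mathrm dt\le C,\qquad|\zeta-N\exp(j\varphi)|\le C\quad\text{on }[0,t_1].\tag{12}$$

Since $\sigma\ge0$ on this interval, (12) excludes $\varphi(t_1)=3\pi/2$ for large $N$. Therefore $\dot e(t_1)=e(t_1)>0$, $\ddot e(t_1)\le\dot e(t_1)$, and $\sigma(t_1)\le C$. By (12), $\varphi(t_1)$ is within $C/N$ of $0$ or of $\pi$.

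In the first case $\theta(t_1)\le-N/2$. Then (11) gives $J\ddot e\ge\big((N/2-J)\lambda-C\big)\dot e>J\dot e$ at $t_1$, a contradiction. Hence $\varphi(t_1)=\pi+O(1/N)$, which means $e(t_1)=e_*+O(1/N)$. At the earlier time when $\varphi=\pi/2$, (12) gives the stated lower bound on $\dot e$.

*Recovery.* By (3) and (12), $\theta(t_1)^2=N^2+O(1)$ and $\theta(t_1)>0$. Also $\theta^2\le N^2+1$ for all $t\ge0$. Thus $\theta(t)-\theta(t_1)\le C/N$. On the other hand,
$$\dot\theta=\gamma\lambda\kappa'(e)\dot e\,\big(\dot e+\lambda\kappa(e)\big)\ge\tfrac12\gamma\lambda^2\,\partial_t\big(\kappa(e)^2\big).$$
For $t\ge t_1$, it follows that $\kappa(e(t))^2\le\kappa(e(t_1))^2+C/N$, and so $|e|\le e_*+C/N$.

By Theorem 2, $e$ and $\dot e$ tend to zero. Hence so do $\mathbf x$ and, by (11), $\ddot e$. Multiply $e$ by a smooth cutoff of fixed shape that falls from $1$ to $0$ on $[T,T+1]$. By (8), the additional disturbance tends to zero in $\|\cdot\|_*$ as $T\to\infty$. ∎

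### D. Instability and Worst-Case Gains

**Theorem 4.** Let Assumption 1 hold, let $L_n^{1/n}\to\infty$, and let $\varepsilon>0$. There are a yaw reference in $\mathcal R(L)$ and a piecewise continuous disturbance torque with
$$\|\psi\|_\infty\le\varepsilon,\qquad\|d\|_2+\|d\|_\infty\le\varepsilon,\qquad\psi(t)\to0,\qquad d(t)\to0,$$
for which the following holds. The solution of (2) with zero initial tracking error, parameter error, and controller state is global and regular, and
$$\sup_t|e|\le e_*+\varepsilon,\qquad\limsup_{t\to\infty}|e|=e_*,\qquad\limsup_{t\to\infty}|\dot e|=\limsup_{t\to\infty}|\theta|=\infty.$$

*Proof.* Decrease $\varepsilon$ so that $e_*+\varepsilon$ lies in the domain, and put $\varepsilon_i=2^{-i}\varepsilon/8$. Start with the zero maneuver. At stage $i\ge1$, suppose that the maneuver built so far ends at $\bar\theta$.

By Lemma 6, choose $N\ge i$ and a burst from $-N$ with
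$$\|d\|_*\le\varepsilon_i,\qquad\|\dot e\|_\infty\ge i,\qquad\big|\,\|e\|_\infty-e_*\big|\le\varepsilon_i.$$
Since $\rho(\omega)\to0$, choose $\omega$ with $2\rho(\omega)N^2/\gamma<\varepsilon_i^2$. Then choose $0<\eta<1$ with $C_\omega\eta<\varepsilon_i^2$, and with $\eta<|\bar\theta|$ if $\bar\theta\ne0$. Lemma 4 supplies up to three maneuvers:

1. If $\bar\theta\ne0$, move to $\eta\operatorname{sgn}\bar\theta$ using (a) with $\mu=0$.
2. If necessary, move to $-\eta$ using (b).
3. Move to $-N$ using (a) with $\mu=2\rho(\omega)$. Here $\|d\|_2^2\to2\rho(\omega)(N^2-\eta^2)/\gamma$.

Each can be chosen with $\|d\|_*\le\varepsilon_i$ and $\|e\|_\infty,\|\psi\|_\infty\le\varepsilon_i$. By (B), each can also be chosen with $\|\psi^{(n+1)}\|_\infty\le2^{-i}L_n/3$ for all $n$.

Append these maneuvers and the burst using Lemma 5. Take the delays so large that the new parts of $e$ are supported in $t>i$, and that both errors in Lemma 5 are at most $\varepsilon_i$. This stage changes $d$ by at most $5\varepsilon_i$ in $\|\cdot\|_*$.

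As $i\to\infty$, the references converge uniformly with each derivative to a member of $\mathcal R(L)$. On any bounded interval, $e$ eventually stops changing. The disturbances converge in $\|\cdot\|_*$, and (8) passes to the limit locally uniformly. The limit therefore solves (5) from zero initial errors.

Both $\psi$ and $d$ are uniform limits of functions that vanish at infinity, and they satisfy the stated bounds. Every burst appears unchanged in $e$. At the start of each burst, $\theta$ is within $\varepsilon$ of the corresponding value $-N$. ∎

The choice $L_n=\varepsilon\,n!$ makes the reference real analytic. The example is a worst-case construction: it uses negative inertia estimates and assumes no upper limit on the cable tensions.

**Corollary 1.** Under Assumption 1, the following are equivalent for every positive sequence $L$.

(i) $\liminf_nL_n^{1/n}<\infty$.

(ii) For every reference in $\mathcal R(L)$, every regular undisturbed solution has $\mathbf s\in\mathcal L_2$.

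(iii) There is $\varepsilon>0$ such that, for every reference in $\mathcal R(L)$ and every $\mathbf d$ with $\|\mathbf d\|_*\le\varepsilon$, the solution with $X_0=0$ is global and has bounded velocity.

*Proof.* Under (i), Bang's theorem gives a common finite bandwidth for $\mathcal R(L)$. Theorem 1 with $b=\max\{L_0,L_1\}$ then gives (ii) and (iii). If (i) fails, Theorem 3(b) refutes (ii), and Theorem 4 refutes (iii). ∎

The powers of $\Omega$ that multiply $\|\mathbf d\|_2$ in Theorem 1 are also optimal.

**Theorem 5.** Under Assumption 1, there is $c>0$ with the following property. For every $\Omega\ge1$, there are a yaw reference of bandwidth $\Omega$ and a nonzero disturbance such that the solution with $X_0=0$ satisfies
$$\|\mathbf p\|_2\ge c\,\Omega\|\mathbf d\|_2,\qquad\|\mathbf s\|_2\ge c\,\Omega^2\|\mathbf d\|_2.$$
The norms $\|\mathbf v_d\|_\infty$, $\|\dot{\mathbf v}_d\|_\infty$, $\|\mathbf d\|_*$, and $\|\tilde{\mathbf a}\|_\infty$ can be made arbitrarily small simultaneously.

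*Proof.* Put $\omega=\Omega/2$ and fix a small $E>0$. Move from $0$ to $\eta>0$ using Lemma 4(b), and continue with Lemma 4(a) for this $E$ and $\mu=2\rho(\omega)$. Join the two maneuvers by Lemma 5, and let $\eta\to0$. In the limit,
$$\frac{\|s\|_2}{\|d\|_2}\ge\frac1{2\rho(\omega)},\qquad\frac{\|h(e)\|_2}{\|d\|_2}\ge\frac{\sqrt{H(\omega)}}{2\rho(\omega)}.$$
For $\Omega\ge1$, one has $\rho(\omega)\lesssim\Omega^{-2}\lesssim H(\omega)$, which gives both bounds. The smallness assertions follow from Lemma 4 and Bernstein's inequality by taking $E$ small. ∎

Feedthrough restores finite gain for all references. Let $\mathbf p_a$ and $\bar{\mathbf d}_a$ be the attitude parts of $\mathbf p$ and $\mathbf P^{\mathsf T}\mathbf d$. Let $\Gamma$ be the supremum of $\|\mathbf p_a\|_2/\|\bar{\mathbf d}_a\|_2$ over all references, all disturbances with $\bar{\mathbf d}_a\neq\mathbf 0$, and all intervals $[0,T]$ on which the solution with $X_0=0$ exists.

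**Theorem 6.** Let Assumption 1 hold with $\delta>0$. Suppose that the attitude blocks of $\boldsymbol\Lambda$ and of the controller are $\lambda\mathbf 1$ and $g(z)\mathbf 1$. Then
$$\Gamma^2=\sup_{\omega_1,\omega_2\ge0,\ 0\le\alpha\le1}\ \frac{\alpha H(\omega_1)+(1-\alpha)H(\omega_2)}{\big(\alpha\rho(\omega_1)+(1-\alpha)\rho(\omega_2)\big)^2}.\tag{13}$$
In particular, $\Gamma$ depends on neither the inertia nor the adaptation gain. It is approached with arbitrarily small $\|\psi\|_\infty$, $\|d\|_*$, and $\|\theta\|_\infty$.

*Proof.* The attitude loop decouples from the translational loop. The attitude parts of the first two terms of $V$ have derivative $\mathbf s_a^{\mathsf T}(\bar{\mathbf d}_a-\mathbf y_a)$. Hence, with norms on $[0,T]$,
$$\int_0^T\mathbf s_a^{\mathsf T}\mathbf y_a\,\mathrm dt\le\|\mathbf s_a\|_2\|\bar{\mathbf d}_a\|_2.$$
If $\mathbf s_a=\mathbf 0$, then $\mathbf p_a=\mathbf 0$. Otherwise, extend $\mathbf s_a$ by zero outside $[0,T]$, and let $\langle\cdot\rangle$ denote the mean with respect to its normalized energy spectrum. Causality and Parseval's identity give
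$$\langle\rho\rangle\|\mathbf s_a\|_2\le\|\bar{\mathbf d}_a\|_2,\qquad\|\mathbf p_a\|_2^2\le\langle H\rangle\|\mathbf s_a\|_2^2.$$
The point $(\langle H\rangle,\langle\rho\rangle)$ lies in the convex hull of the curve $\omega\mapsto(H(\omega),\rho(\omega))$. Fenchel's theorem now gives the upper bound in (13).

For the lower bound, continuity and symmetry allow the restrictions $\omega_i>0$, $0<\alpha<1$, and $\rho(\omega_1)\le\rho(\omega_2)$. Put $\mu=\alpha\rho(\omega_1)+(1-\alpha)\rho(\omega_2)$, and fix a small $E>0$.

Move from $0$ to $\eta>0$ by Lemma 4(b). Then apply Lemma 4(a) twice with this $\mu$: first at $\omega_1$ with energy $\alpha E$, and then at $\omega_2$ with energy $(1-\alpha)E$. The first application does not decrease $\theta$. The second returns it to $\eta$, because
$$\alpha\big(\mu-\rho(\omega_1)\big)+(1-\alpha)\big(\mu-\rho(\omega_2)\big)=0.$$
Join the maneuvers by Lemma 5, and let $\eta\to0$. In the limit,
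$$\|d\|_2^2=\mu^2E,\qquad\|h(e)\|_2^2\ge\big(\alpha H(\omega_1)+(1-\alpha)H(\omega_2)\big)E.$$
The yaw component of $\bar{\mathbf d}_a$ is $d/h'(e)$, and $h'(e)\to1$ uniformly. This proves (13). Taking $E$ small gives the last assertion. ∎

The examples in Theorems 5 and 6 keep the estimate arbitrarily close to the true parameters. These lower bounds therefore persist if the estimate is projected onto any set that contains the true parameters in its interior.

## IV. CDPR Example

The rigid-cable example of [1] uses, in SI units,
$$J=0.0147,\qquad\gamma=5,\qquad\lambda=10,\qquad g(z)=\frac{K_d\,\omega_c}{z+\omega_c},\qquad K_d=\frac{50}3,\qquad\omega_c=2\pi.$$
The values below come from evaluating the formulas of Section III for the model (2).

Equation (10) gives $e_*\approx0.017$ rad, or $0.98^\circ$, for all three parameterizations. For small $\varepsilon$, the motion in Theorem 4 therefore stays at one position and within one degree of one attitude, while its angular velocity is unbounded. The instability does not depend on approaching a kinematic singularity or on moving far across the workspace.

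Now add feedthrough, so that $g(z)=\delta+K_d\omega_c/(z+\omega_c)$, and put $\omega_0=\min\{\lambda,\omega_c\}$. Then
$$\rho(\omega)=\delta+\frac{K_d\omega_c^2}{\omega_c^2+\omega^2},\qquad H(\omega)\le\frac{\rho(\omega)-\delta}{K_d\omega_0^2}.$$
Since $u/(\delta+u)^2\le1/(4\delta)$ for $u\ge0$, formula (13) gives
$$\Gamma\le\frac1{2\omega_0\sqrt{K_d\delta}}.\tag{14}$$

If $\lambda\le\omega_c$ and $\delta\le K_d$, equality holds, as is seen by taking $\omega_1=0$, $\omega_2\to\infty$, and $\alpha=\delta/K_d$. If $\lambda>\omega_c$, the single frequency at which $\rho=2\delta$ shows that (14) is asymptotically exact as $\delta\to0$. For the values above, $\Gamma$ is asymptotic to approximately $0.0195/\sqrt\delta$.

## V. Conclusion

For the rigid-payload model, strictly proper SPR feedback preserves undisturbed convergence along regular solutions, but it does not provide the input-output stability of ISP feedback. With diagonal gains and inertia, a reference class defined by derivative bounds is safe against small disturbances exactly when it is band-limited. The dependence of the gains on bandwidth was determined up to constants, and the undisturbed integrability exponent and the attitude gain with feedthrough were determined exactly.

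It remains open to characterize the individual references for which the loop is stable, and to determine how tension limits and cable flexibility change these thresholds.

## References

[1] S. K. Cheah, A. Hayes, and R. J. Caverly, "Adaptive passivity-based pose tracking control of cable-driven parallel robots for multiple attitude parameterizations," arXiv:2209.03250, 2022.

[2] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, no. 3, 1987.

[3] R. Ortega and M. W. Spong, "Adaptive motion control of rigid robots: A tutorial," *Automatica*, vol. 25, no. 6, 1989.

[4] R. Kelly, R. Carelli, and R. Ortega, "Adaptive motion control design of robot manipulators: An input-output approach," *Int. J. Control*, vol. 50, no. 6, 1989.

[5] O. Egeland and J.-M. Godhavn, "Passivity-based adaptive attitude control of a rigid spacecraft," *IEEE Trans. Autom. Control*, vol. 39, no. 4, 1994.

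[6] N. Kottenstette, M. J. McCourt, M. Xia, V. Gupta, and P. J. Antsaklis, "Relationships among passivity, positive realness, and dissipativity with an application to passivity based pairing," Univ. Notre Dame, Tech. Rep. ISIS-2014-003, 2014.

[7] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input-output maps," *Automatica*, vol. 97, 2018.

[8] C. E. Rohrs, L. Valavani, M. Athans, and G. Stein, "Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics," *IEEE Trans. Autom. Control*, vol. 30, no. 9, 1985.

[9] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, no. 3, 1985.

[10] J. S. Reed and P. A. Ioannou, "Instability analysis and robust adaptive control of robotic manipulators," *IEEE Trans. Robot. Autom.*, vol. 5, no. 3, 1989.

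[11] K. S. Tsakalis, "Bursting scenaria in adaptive algorithms: Performance limitations and some remedies," *Kybernetika*, vol. 33, no. 1, 1997.

[12] B. D. O. Anderson et al., *Stability of Adaptive Systems: Passivity and Averaging Analysis*. MIT Press, 1986.

[13] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, no. 3, 1993.

[14] H. H. Bang, "A property of infinitely differentiable functions," *Proc. Amer. Math. Soc.*, vol. 108, no. 1, 1990.

[15] L. Nirenberg, "On elliptic partial differential equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 13, 1959.

[16] H. G. Eggleston, *Convexity*. Cambridge University Press, 1958.
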